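# Pathwidth Determines the Value of Recombined Safety Certificates in Cooperative Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A team can safely execute an untried joint action if each of its local parts has occurred in some safe demonstration. We ask how much value this recombination recovers in cooperative Markov games whose agents are coupled by unknown hard constraints on their actions. Counting local certificates gives a sample bound that grows linearly with the number of agents. We show that the controlling parameter is instead the pathwidth of the constraint graph. On every forest, with $q\ge4$ actions per agent, horizon $H$, and $n$ demonstrations, the minimax value loss is $\Theta(\min\{H,H^2q^2\,\mathrm{pw}/n\})$. Linear dependence on pathwidth holds at every fixed treewidth, and a class of graphs admits a sample bound independent of team size exactly when its pathwidth is bounded. When demonstrations arrive in adversarial order, treedepth replaces pathwidth, and the minimax regret on every forest is $\Theta(q^2\,\mathrm{td})$. All upper bounds are attained with zero violation.

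## 1 Introduction

Consider transmitters along a road, each subject to an unknown interference limit shared with its neighbors. A log records joint power settings that were safe. New traffic calls for a setting absent from the log. The team may still use it if every neighboring pair of power levels appears in some entry, even when different pairs come from different entries.

Liu and Shi [1] call the resulting action set the *consistent join*. They show that, for unrestricted local constraint tables, it is exactly what the log certifies. Their regret analysis charges a full episode whenever some local tuple of the comparator is uncertified, and their bounds on these episodes grow with the number of constraints. Their chain experiments, which use learned certificates, suggest that this charge is too large. As the team grows from 4 to 64 agents, uncertified episodes become more frequent while regret barely changes.

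We therefore study the distance from a comparator action to the join. *How many safe demonstrations are needed before the join contains a policy nearly as good as the demonstrator, and when is this number independent of team size?*

In a large team, a new action can contain many uncertified tuples. Replacing one may force a neighbor to change, then that neighbor's neighbor, and so on. We assume no mixing condition and no action that is compatible with everything. A single missing tuple can thus affect the whole team.

Our first result bounds this propagation. Given any list of joint actions on a chain, each can be rebuilt from pieces of the others so that every agent is altered in only $O(q^2)$ of the rebuilt actions. The bound depends on neither the length of the chain nor the length of the list. We extend it to general graphs and prove matching lower bounds at every fixed treewidth and alphabet size. Table 1 compares three graphs that have the same treewidth and the same number of local tuples.

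**Table 1.** Three trees with $N$ agents and $q\ge4$ actions. The target loss $\varepsilon$ is at most a small constant times $H$.

| Graph | Local tuples per step | Demonstrations for loss $\varepsilon$ | Adversarial regret |
|---|---|---|---|
| Star | $q^2(N-1)$ | $\Theta(q^2H^2/\varepsilon)$ | $\Theta(q^2)$ |
| Chain | $q^2(N-1)$ | $\Theta(q^2H^2/\varepsilon)$ | $\Theta(q^2\log N)$ |
| Complete binary tree | $q^2(N-1)$ | $\Theta(q^2H^2\log N/\varepsilon)$ | $\Theta(q^2\log N)$ |

## 2 Related Work

**Certificates and positive examples.** The join of a relation's projections is classical in constraint satisfaction [2]. Learning it from positive examples is an instance of the closure algorithm [3]. A leave-one-out argument [4] bounds the probability that a new example is excluded by the number of local tuples divided by $n+1$. For exact membership, linear dependence on $N$ is necessary even on a chain (Section 3.3). The certification bounds of [1] also concern exact membership. Our bounds concern value, and on trees they replace the factor $N$ by the pathwidth.

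**Imitation and safety.** Quadratic compounding in the horizon is familiar from imitation learning [5, 6]. Our lower bound borrows the use of rare contexts and absorbing failures from [6]. Lindner et al. [7] obtain safe policies from convex hulls of demonstrated feature expectations, under expected cumulative constraints. Here every executed action must be safe.

**Property testing.** The closest combinatorial precedents concern query complexity. Newman [8] tests membership in a known bounded-width oblivious read-once branching program with a number of queries independent of its length. Fischer, Goldhirsh, and Lachish [9] show that this fails for read-once formulas over four letters. Our binary-tree family adapts their idea of hiding a distinguished level. A tester is given the accepted set and reads a few coordinates of one input. Our set is generated by the samples, and we bound its distance from a new sample.

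**Graph structure.** We use results on pathwidth by Groenland et al. [10] and on treedepth by Czerwiński et al. [11]. Recording first and last contacts with selected paths, as we do in Appendix B, is a device from reachability oracles [12].

## 3 Problem Formulation

**Notation.** There are $N$ agents, each with action set $[q]$, where $q\ge2$. The constraint scopes $I_1,\dots,I_m\subseteq[N]$ are known. The graph $G$ joins two agents if they share a scope, and we assume that it has an edge. Its treewidth, pathwidth, and treedepth are $\omega$, $\mathrm{pw}$, and $\mathrm{td}$. For a probability vector $w$ on $[N]$, put
$$\operatorname{dist}_w(x,y)=\sum\nolimits_i w_i\mathbf 1\{x_i\ne y_i\}.$$
Distance to a set means distance to its nearest element. The join of a nonempty set $\mathcal B\subseteq[q]^N$ is
$$\mathcal J(\mathcal B)=\{y:\text{ for every }\ell\text{ there is }x\in\mathcal B\text{ with }y_{I_\ell}=x_{I_\ell}\}.$$
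The letter $c$ denotes a positive universal constant.

### 3.1 Cooperative dynamics and hard safety

**Assumption 3.1 (Coupling through action constraints).** Local state sets are finite, and the initial joint state has an arbitrary law. At step $h\in[H]$, transitions and rewards satisfy
$$s_{i,h+1}=f_{i,h}(s_{i,h},a_{i,h},\xi_h),\qquad r_h(s,a)=\sum\nolimits_i w_i\,r_{i,h}(s_i,a_i),$$
with $r_{i,h}\in[0,1]$. The initial state and the noises $\xi_1,\dots,\xi_H$ are mutually independent. An action $a$ is safe at step $h$ if $g_{\ell,h}(a_{I_\ell})\le0$ for all $\ell$. The tables $g_{\ell,h}$ are arbitrary.

All agents share the noise, so their states can be strongly correlated. Policies may be randomized and history dependent. A policy is safe if it almost surely executes only safe actions. Its expected total reward is $V^\pi$. To isolate the cost of certification, we give the learner the rewards and dynamics and allow unrestricted communication. Corollary 5.5 treats unknown rewards and dynamics.

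### 3.2 Statistical model and observations

**Independent demonstrations.** The learner sees $n\ge1$ independent trajectories of an unknown safe policy $\pi^E$ and outputs $\widehat\pi$. It is *admissible* if, on every instance, $\widehat\pi$ is safe with probability at least $3/4$. For fixed scopes, $q$, and $H$, define
$$\mathcal L_n=\inf_{\text{admissible learners}}\ \sup_{\text{instances}}\ \mathbb E\big[V^{\pi^E}-V^{\widehat\pi}\big].$$
An instance specifies the game, including its weights, and the demonstrator.

**Adversarial demonstrations.** Here $H=1$, and one safe action $x^0$ is supplied. In episode $k$, the learner sees a state $s^k$ from an arbitrary sequence and plays $a^k$. Its feedback is an optimal safe action $x^k$ for that state. Regret is $\sum_{k\le K}[r(s^k,x^k)-r(s^k,a^k)]$. A learner is admissible if, on every instance, all its actions are safe with probability at least $3/4$. Let $\mathcal R$ be the minimax expected regret of admissible learners, where the supremum also ranges over $K$.

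### 3.3 Examples and structural limits

Take a chain with actions $\{0,1\}$ and $H=1$. One uniformly random agent has local state $1$, and all others have state $0$. If the demonstrator plays $a=s$, its next action belongs to the join with probability at most $n/N$. Yet every earlier demonstration is within uniformly weighted distance $2/N$ of that action. Exact certification can therefore be much harder than recovering value.

The restriction on constraints in Assumption 3.1 matters. Keep these states, but let the tables depend on local states. Supply the all-zero action as safe everywhere, let the demonstrator play all ones, and reward the fraction of ones. No certified pair has unequal actions. At a state absent from the log, only the all-zero action is certified. Every certified policy then loses at least $1-n/N$.

## 4 Safe Learning by Recombination

**Algorithm 1 (JOIN-PLAN).**

1. Let $\mathcal B_h$ be the set of joint actions demonstrated at step $h$.
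2. Store the projections of $\mathcal B_h$ onto the scopes.
3. Return an optimal deterministic Markov policy $\widehat\pi$ for the game with step-$h$ action set $\mathcal J(\mathcal B_h)$.

In the adversarial model, play a best action in $\mathcal J(\{x^0,\dots,x^{k-1}\})$.

Every tuple of an executed action has occurred in a safe action, so neither version violates a constraint. Our guarantees are statistical. For $H=1$, junction-tree optimization implements each decision as in [1]. For longer horizons, planning over joint states can be expensive.

## 5 Theoretical Guarantees

Define
$$D=\begin{cases}30\,q^2\,\mathrm{pw},&G\text{ is a forest},\\ \min\{10\,q^{2(\mathrm{pw}+1)},\ 40\,q^{10(\omega+1)}\,\mathrm{pw}\},&\text{otherwise}.\end{cases}$$

**Theorem 5.1 (Leave-one-out recombination).** *For any $x^0,\dots,x^n\in[q]^N$ with $n\ge1$, there are actions $y^k\in\mathcal J(\{x^j:j\ne k\})$ such that*
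$$|\{k:y^k_i\ne x^k_i\}|\le D\qquad\text{for every agent }i.$$

*Proof sketch.* On a chain, we cover the observed position–label pairs by segments called rails. Each position is assigned $O(q)$ nearby rails. Between any two positions, each $x^k$ touches a rail near both. Unless $k$ is one of $O(q^2)$ exceptions at an endpoint, other actions connect both endpoints to that rail. We then decompose a general graph into $O(\mathrm{pw})$ layers of chains. Appendix B gives the proof.

**Theorem 5.2 (Minimax value loss).** *Under Assumption 3.1, JOIN-PLAN satisfies*
$$\mathbb E[V^{\pi^E}-V^{\widehat\pi}]\le \frac{H^2D}{n+1}.$$
*For $\delta\in(0,1)$, its loss is at most $eH^2D\lceil\log(1/\delta)\rceil/n$ with probability at least $1-\delta$. Conversely, for every scope family and $q\ge4$,*
$$\mathcal L_n\ge c\min\Big\{H,\ \frac{H^2q^2\,\mathrm{pw}}{(\omega+1)n}\Big\}.$$
*In particular, $\mathcal L_n=\Theta(\min\{H,H^2q^2\,\mathrm{pw}/n\})$ on every forest, with universal constants.*

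The lower bound holds even for optimal demonstrators. *Proof sketch.* Exchangeability turns Theorem 5.1 into a bound on the distance of a new action from the join. A simulated copy of the demonstrator converts distance into value. For the lower bound, each level of a binary tree supports $\Omega(q^2)$ actions that cannot be approximated by recombining the others. Appendix C gives the proof.

**Theorem 5.3 (Adversarial regret).** *For every scope family and $q\ge2$,*
$$\frac{c\,q^2\,\mathrm{td}}{\omega+1}\le\mathcal R\le q^{3\omega+5}\,\mathrm{td}.$$
*On forests, $\mathcal R\le4q^2\,\mathrm{td}$. JOIN-PLAN attains both upper bounds.*

*Proof sketch.* A recursive separation lets us charge each error of an agent to a new tuple on one of $O(\mathrm{td})$ small sets. The adversary presents actions that are constant on successively finer connected pieces. Appendix D gives the proof.

**Corollary 5.4 (Independence of team size).** *Fix $q\ge4$, $H$, and any class of scope families. Then $\mathcal L_n\to0$ uniformly over the class if and only if its graphs have bounded pathwidth. The regret $\mathcal R$ is uniformly bounded if and only if they have bounded treedepth.*

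This corollary assumes no bound on treewidth. The next one returns to the learning algorithm of [1].

**Corollary 5.5 (Unknown rewards and dynamics).** *Suppose the game also satisfies Assumptions 3.1–3.3 of [1], every deterministic Markov policy is implementable, and $\pi^E$ is an optimal safe policy. Give SAFE-CMG-UCB the demonstrated tuples as initial certificates at all local states. Its safety and regret guarantee [1, Theorem 5.2] then holds with $HB_K$ replaced by $K(V^{\pi^E}-V^{\widehat\pi})$, which has mean at most $KH^2D/(n+1)$.*

On a chain, $\lceil\sqrt K\rceil$ demonstrations make the expected certification term $O(H^2q^2\sqrt K)$ for every $N$. No margin or coverage condition is used. The estimation terms of [1] are unchanged. Appendix E proves both corollaries.

## 6 Conclusion

Treewidth bounds the cost of optimizing over recombined certificates. The value these certificates provide is governed by pathwidth for independent demonstrations and by treedepth for adversarial ones.

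Two questions remain. The exponential dependence on width cannot be removed in general (Appendix C.2), but what is its best exponent? Does the pathwidth characterization change when agents have only two or three actions?

## References

[1] J. Liu and M. Shi. Zero-violation regret for cooperative Markov games with coupled instantaneous hard constraints. *NeurIPS*, 2026.

[2] U. Montanari. Networks of constraints: Fundamental properties and applications to picture processing. *Information Sciences*, 1974.

[3] D. Helmbold, R. Sloan, and M. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 1990.

[4] D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

[5] S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

[6] N. Rajaraman, L. Yang, J. Jiao, and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

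[7] D. Lindner, X. Chen, S. Tschiatschek, K. Hofmann, and A. Krause. Learning safety constraints from demonstrations with unknown rewards. *AISTATS*, 2024.

[8] I. Newman. Testing membership in languages that have small width branching programs. *SIAM Journal on Computing*, 2002.

[9] E. Fischer, Y. Goldhirsh, and O. Lachish. Testing formula satisfaction. *SWAT*, 2012. arXiv:1204.3413.

[10] C. Groenland, G. Joret, W. Nadara, and B. Walczak. Approximating pathwidth for graphs of small treewidth. *ACM Transactions on Algorithms*, 2023. arXiv:2008.00779.

[11] W. Czerwiński, W. Nadara, and M. Pilipczuk. Improved bounds for the excluded-minor approximation of treedepth. *SIAM Journal on Discrete Mathematics*, 2021. arXiv:1904.13077.

[12] M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *Journal of the ACM*, 2004.

[13] N. Robertson and P. Seymour. Graph minors. I. Excluding a forest. *Journal of Combinatorial Theory, Series B*, 1983.

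[14] N. Robertson and P. Seymour. Graph minors. II. Algorithmic aspects of tree-width. *Journal of Algorithms*, 1986.

## A Graph-Theoretic Preliminaries

Put $\kappa=\omega+1$. We identify vertex sets with the subgraphs they induce, and write $\partial C$ for the neighbors of $C$ outside $C$. Let $\beta$ be the largest height of a complete binary tree that has a subdivision in $G$, with height counted in edges. We use the following known facts.

- **(F1)** We have $\beta/2\le\mathrm{pw}\le\kappa\beta+1$ [10, Section 1 and Theorem 1.1]. Graphs with bounded $\beta$ have bounded pathwidth [13].
- **(F2)** Every connected graph has a minimum-width tree decomposition in which, for every tree edge, the bags on either side together induce a connected subgraph [10, Lemma 3.2].
- **(F3)** For every $W\subseteq[N]$ there is a set $Z$ with $|Z|\le\kappa$ such that each component of $G-Z$ contains at most $|W|/2$ vertices of $W$ [14].
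- **(F4)** The graph $G$ contains a tree of maximum degree at most three and treedepth at least $0.43\,\mathrm{td}/\kappa$ [11, Theorem 1.4].

A rooted forest has *$d$ layers* if its nodes can be partitioned into downward paths so that every root-to-node path meets at most $d$ of them.

**Lemma A.1.** *A rooted forest $G$ has $\beta+1$ layers.*

*Proof.* Let $\sigma(v)$ be the largest height of a downward-oriented subdivided complete binary tree in the subtree of $v$. Continue the path through $v$ into a child with maximum $\sigma$. Any other child $u$ satisfies $\sigma(v)\ge\sigma(u)+1$. Since $\sigma$ is nonincreasing downward and lies in $[0,\beta]$, a root-to-node path changes parts at most $\beta$ times. □

**Lemma A.2.** *Each component of $G$ has a rooted tree decomposition with bags of size at most $5\kappa$ and $2(\mathrm{pw}+1)$ layers.*

*Proof.* We prove the following by induction on $p$. If $C$ is connected, has pathwidth $p$, and satisfies $|\partial C|\le3\kappa$, then $C\cup\partial C$ has such a decomposition with $2(p+1)$ layers and with $\partial C$ in its root bag.

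*Finding the first path.* This step follows the argument of [10, Theorem 3.1]. Take a decomposition $(T,\{B_z\})$ of $C$ from (F2). For each connected subgraph $F\subseteq C$ of pathwidth $p$, let $T_F$ be the subtree of nodes whose bags meet $F$. Let $P$ be a minimal subtree meeting every $T_F$. We claim that $P$ is a path.

Suppose it has three leaves $z_1,z_2,z_3$. Minimality gives subgraphs $F_i$ with $T_{F_i}\cap P=\{z_i\}$. Apply (F2) to the edge of $P$ at $z_i$. It gives a connected subgraph that avoids $F_i$ and contains the other two. In a width-$p$ path decomposition of $C$, each $F_i$ contains an entire bag of size $p+1$. The middle one of these three bags meets every connected subgraph containing the outer two. This is a contradiction.

*Recursing.* Root $P$ at an end and give its nodes the bags $B_z\cup\partial C$, each of size at most $4\kappa$. Every component $C'$ of $C\setminus\bigcup_{z\in P}B_z$ has pathwidth below $p$. In particular, there are none when $p=0$. The bags of $T$ meeting $C'$ lie in one component of $T-P$, so $\partial C'$ lies in one of the new bags.

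Apply (F3) to $W=\partial C'$. Below that bag, attach a child with bag $\partial C'\cup(Z\cap C')$. This child has size at most $5\kappa$ and forms a path by itself. Every component $C''$ of $C'\setminus Z$ has its boundary in the child bag, and $|\partial C''|\le2\kappa+\kappa$. Attach the inductive decomposition for $C''$ there. The number of layers is at most $2+2p$. □

## B Proof of Theorem 5.1 (Leave-One-Out Recombination)

### B.1 Chains

Consider words $x^j=(x^j_0,\dots,x^j_L)$ with at most $Q$ labels at each position. A *$k$-avoiding mosaic* is a word $y$ in which every pair $(y_{t-1},y_t)$ equals $(x^j_{t-1},x^j_t)$ for some $j\ne k$.

**Lemma B.1.** *There are index sets $E_1,\dots,E_L$, each of size at most $10Q^2$, with the following property. If $x^k_0=x^j_0$ for some $j\ne k$, then some $k$-avoiding mosaic $y$ satisfies $y_0=x^k_0$, and $y_t=x^k_t$ whenever $k\notin E_t$.*

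*Proof.* A *point* is a pair $(t,b)$ with $t\ge1$ and $x^j_t=b$ for some $j$. We say that such a word $j$ visits the point.

*Constructing rails.* We cover the points in rounds. A point is *free* in a round if no earlier round covered it. A *free segment* is a word $j$ together with an interval on which it visits only free points.

Within a round, repeat the following step while possible. Take the leftmost position that has a free point and lies to the right of all intervals already chosen in this round. Among the free segments starting there, choose one that extends farthest. Its points form a *rail*, and its word is the rail's *owner*.

The intervals chosen in a round partition the positions that have a free point. Each such position loses one free point. There are therefore at most $Q$ rounds, and every point lies on a rail.

A free segment meets at most two intervals of its round, and these are consecutive. Indeed, suppose it met three consecutive intervals. Its part starting at the left end of the middle interval would extend beyond that interval, contradicting the choice of the middle rail.

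For every round in which position $t$ lies in a chosen interval, declare that interval's rail and the preceding and following rails of the round to be *near $t$*. At most $3Q$ rails are near $t$. They have the following property.

> **(∗)** For every word $k$ and positions $1\le t<t'$, there is $u\in[t,t']$ at which word $k$ visits a rail near both $t$ and $t'$.

To see this, consider the first round that covers a point $(u,x^k_u)$ with $u\in[t,t']$. In that round, word $k$ on $[t,t']$ is a free segment. Hence $t$, $u$, and $t'$ lie in at most two consecutive intervals. The rail covering $(u,x^k_u)$ is thus near both endpoints.

*Choosing exceptions.* Put the following indices in $E_t$.

1. The owner of every rail near $t$.
2. For each rail $R$ near $t$ and each label $b$, consider the words with label $b$ at $t$ that visit $R$ at a position at least $t$. If there are any, include one whose first such visit is earliest.
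3. For each such $R$ and $b$, consider the words with label $b$ at $t$ that visit $R$ at a position at most $t$. If there are any, include one whose last such visit is latest.
4. Every $j$ whose pair $(x^j_0,x^j_t)$ occurs for no other index.

Then $|E_t|\le3Q+3Q^2+3Q^2+Q^2\le10Q^2$.

*Building the mosaic.* Call $t$ *kept* if $k\notin E_t$. Let $t<t'$ be consecutive kept positions, and take $u$ and $R$ from (∗).

Word $k$ is a candidate in rule 2 at $t$ but was not selected. Hence some $j\ne k$ has $x^j_t=x^k_t$ and visits $R$ at a position $u_1\in[t,u]$. Similarly, rule 3 at $t'$ gives $j'\ne k$ with $x^{j'}_{t'}=x^k_{t'}$ that visits $R$ at a position $u_2\in[u,t']$. By rule 1, the owner of $R$ is not $k$. Follow word $j$ on $[t,u_1]$, the owner on $[u_1,u_2]$, and word $j'$ on $[u_2,t']$. The pieces agree where they meet, and the result agrees with $x^k$ at $t$ and $t'$.

Concatenate these connections. By rule 4, another word agrees with $x^k$ at position $0$ and at the first kept position. Use it as the prefix. Rule 4 also gives another word agreeing with $x^k$ at the last kept position, which supplies the suffix. If no position is kept, use the word $j$ from the hypothesis. □

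### B.2 General graphs

A *scaffold* is a rooted forest with a set $X_v\subseteq[N]$ at each node, subject to two conditions. The nodes containing any given agent form a nonempty subtree. Every scope lies in $X_v\cup X_{p(v)}$ for some node $v$ with parent $p(v)$. A root has a dummy parent whose set is empty.

The label of an action $x$ at $v$ is its restriction to $X_v$. Suppose we assign labels to the nodes so that every parent–child pair of labels comes from some action in $\mathcal B$. The first condition makes these labels define one joint action. The second places that action in $\mathcal J(\mathcal B)$.

**Lemma B.2.** *If a scaffold has $d$ layers and at most $Q$ labels per node, then Theorem 5.1 holds with $10dQ^2$ in place of $D$.*

*Proof.* Apply Lemma B.1 to each path of the partition, using the parent of its top node as position $0$. This defines an exception set $E_v$ at every node.

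Fix $k$ and label the paths from the top down. We maintain that each assigned label occurs at that node in some $x^j$ with $j\ne k$. This holds at dummy parents because $n\ge1$. If the parent of a path has received the label of $x^k$, use the mosaic of Lemma B.1 on that path. Otherwise, copy along the path any $x^j$ with $j\ne k$ that has the parent's label. Both choices preserve the invariant, and the result is an action $y^k\in\mathcal J(\{x^j:j\ne k\})$.

For agent $i$, fix a node $v$ containing it. The root-to-$v$ path consists of initial segments of at most $d$ paths of the partition. Let $v_1,\dots,v_e=v$ be the last nodes of these segments. If $k\notin E_{v_1}\cup\dots\cup E_{v_e}$, induction shows that each of these nodes receives the label of $x^k$. Thus $y^k_i=x^k_i$ for all but $10dQ^2$ indices. □

*Proof of Theorem 5.1.* If $G$ is a forest, use $G$ itself with $X_v=\{v\}$. Then $Q=q$, and Lemma A.1 and (F1) give $d\le3\,\mathrm{pw}$.

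In general, scopes are cliques, so every tree decomposition is a scaffold. An optimal path decomposition gives $d=1$ and $Q=q^{\mathrm{pw}+1}$. Lemma A.2 gives $d\le4\,\mathrm{pw}$ and $Q=q^{5\kappa}$. Apply Lemma B.2 in each case. □

## C Proof of Theorem 5.2 (Minimax Value Loss)

### C.1 Upper bound

Let $\widetilde a_h$ be the step-$h$ action in a new, independent demonstration. Define
$$\Delta_h=\mathbb E\big[\operatorname{dist}_w(\widetilde a_h,\mathcal J(\mathcal B_h))\mid\mathcal B_h\big].$$
By Theorem 5.1, the leave-one-out distances of the $n+1$ step-$h$ actions sum to at most $D$. These actions are exchangeable, so $\mathbb E\Delta_h\le D/(n+1)$.

Fix the demonstrations. Run a simulated and a real trajectory with the same initial state and noises. The simulated trajectory follows $\pi^E$. The real one plays a point of $\mathcal J(\mathcal B_h)$ nearest to the simulated action.

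The real action at step $h$ and the preceding history are independent of $\xi_h$. Backward induction therefore bounds the real expected reward by the optimal value $V^{\widehat\pi}$ of the restricted game. Each agent has the same states and rewards in both trajectories until its two actions first differ. It loses at most $H$ afterwards. Summing with weights gives
$$V^{\pi^E}-V^{\widehat\pi}\le H\sum\nolimits_h\Delta_h,\tag{1}$$
which proves the bound in expectation.

The right side of (1) is nonnegative and cannot increase when demonstrations are added. Put $b=\lceil\log(1/\delta)\rceil$. If $n<b$, the claimed high-probability bound exceeds $H$. Otherwise, form $b$ disjoint batches of size $\lfloor n/b\rfloor$. By Markov's inequality, the right side computed from one batch exceeds $eH^2Db/n$ with probability at most $1/e$. All batches fail with probability at most $\delta$. □

### C.2 Separated families

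Call $x^1,\dots,x^M$, with $M\ge2$, *separated* if there are weights $w$ such that
$$\operatorname{dist}_w\big(x^j,\mathcal J(\{x^l:l\ne j\})\big)\ge\tfrac14\qquad\text{for all }j.$$

**Lemma C.1.** *A separated family of size $M$ implies $\mathcal L_n\ge\frac1{512}\min\{H,H^2M/n\}$.*

*Proof.* Put $\theta=\min\{1/M,1/(2n)\}$. Each step has an independent context in $[M]$. Each $j\ge2$ has probability $\theta$, and context $1$ has the remaining probability. An agent's state consists of the context and a flag, initially active. In context $j$, an active agent that plays $x^j_i$ earns one and stays active. Otherwise it earns zero and is inactive from then on. This game satisfies Assumption 3.1.

In the base instance, all actions are safe. The demonstrator plays $x^j$ in context $j$ and earns $H$.

For each $h$ and $j\ge2$, define an alternative instance whose step-$h$ safe set is $\mathcal J(\{x^l:l\ne j\})$. Its step-$h$ tables equal $-1$ on the projections of these actions and $+1$ elsewhere. Its demonstrator changes only at step $h$ in context $j$, where it plays a safe action nearest to $x^j$. All these demonstrators are optimal.

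Call a policy *cautious at $(h,j)$* if, given context $j$ at step $h$, its action is almost surely at distance at least $1/4$ from $x^j$. Every policy that is safe in the alternative instance is cautious. Couple the contexts and the learner's randomness in the two instances. The outputs coincide unless some demonstration has context $j$ at step $h$, which has probability at most $n\theta\le1/2$. In the base instance, an admissible learner's output is therefore cautious at $(h,j)$ with probability at least $1/4$.

Let $Z$ be $\theta$ times the number of cautious pairs with $h\le\lceil H/2\rceil$ and $j\ge2$. Put $\bar Z=\theta(M-1)\lceil H/2\rceil$. Then $0\le Z\le\bar Z$ and $\mathbb EZ\ge\bar Z/4$. Given the output, a new episode encounters one of these pairs with probability at least $1-e^{-Z}$. In that event, agents of total weight at least $1/4$ earn nothing for at least $H/2$ steps. By concavity, the expected loss is at least
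$$\frac H8\,\mathbb E[1-e^{-Z}]\ge\frac H{32}(1-e^{-\bar Z})\ge\frac H{64}\min\{1,\bar Z\}.$$
Finally, $\bar Z\ge\frac H4\min\{1,M/(2n)\}\ge\frac18\min\{1,HM/n\}$. □

With a single scope containing all agents, the join adds nothing. A code of relative distance $1/4$ and size $2^{\Omega(N)}$ is then separated. Exponential dependence on width is thus necessary in general.

**Lemma C.2.** *For $q\ge4$, there is a separated family of size at least $q^2(\beta+1)/50$.*

*Proof.* Every edge lies in a scope. An element of a join therefore uses, on each edge, a pair from one of the generating actions. Agents not mentioned below have weight zero and a fixed action.

The $q^2$ assignments to one edge are separated when its endpoints have weight $1/2$. This suffices for $\beta\le1$. For $\beta\ge2$, put $\nu=\lfloor q/4\rfloor\ge q/7$. We construct a second family of size $\beta\nu^2$. The lemma follows because $\max\{1,\beta/49\}\ge(\beta+1)/50$.

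Take a subdivided complete binary tree of height $\beta$ in $G$. In all our actions, each subdividing vertex copies the tree node below it. These equalities persist in the join, so we may ignore the subdivisions. Give the root weight $1/2$, and spread weight $1/2$ uniformly over the leaves.

Use $4\nu$ distinct labels $\mathsf U_a,\mathsf S_a,\mathsf L_b,\mathsf R_b$, where $a,b\in[\nu]$. For $0\le t<\beta$, define $x^{t,a,b}$ as follows.

- Nodes of depth less than $t$ receive $\mathsf U_a$.
- Nodes of depth $t$ receive $\mathsf S_a$.
- Below each node of depth $t$, the left subtree receives $\mathsf L_b$ and the right subtree receives $\mathsf R_b$.

Fix $x=x^{t,a,b}$, and let $y$ belong to the join of the other actions. If $x$ and $y$ differ at the root, their distance is at least $1/2$. Suppose they agree there.

The allowed pairs force the following structure on $y$. Children of $\mathsf U_a$ carry $\mathsf U_a$ or $\mathsf S_a$. The left and right children of $\mathsf S_a$ carry an $\mathsf L$-label and an $\mathsf R$-label, respectively. These labels are copied to all descendants, and leaves carry no other labels. Hence every leaf has exactly one ancestor labeled $\mathsf S_a$. Consider such an ancestor $z$, of depth $t'$.

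- If $t'=t$, the pairs $(\mathsf S_a,\mathsf L_b)$ and $(\mathsf S_a,\mathsf R_b)$ on the edges below $z$ occur only in $x$. Thus $y$ differs from $x$ at every leaf below $z$.
- If $t'>t$, then $x$ is constant on the leaves below $z$. The action $y$ gives half of them an $\mathsf L$-label and half an $\mathsf R$-label.
- If $t'<t$, then $y$ is constant on the leaves below each child of $z$. The action $x$ gives half of each such set an $\mathsf L$-label and half an $\mathsf R$-label.

In every case, at least half of the leaves below $z$ disagree. Therefore $\operatorname{dist}_w(x,y)\ge1/4$. □

By (F1), $\beta+1\ge\mathrm{pw}/\kappa$. Lemmas C.1 and C.2 now give the lower bound in Theorem 5.2. □

## D Proof of Theorem 5.3 (Adversarial Regret)

Write $\mathcal J_k=\mathcal J(\{x^0,\dots,x^{k-1}\})$.

### D.1 Upper bounds

The regret of JOIN-PLAN in episode $k$ is at most $\operatorname{dist}_w(x^k,\mathcal J_k)$. To bound these distances, we split the components of $G$ recursively. From each connected set $C$, we delete a nonempty set $S_C$ and recurse on the remaining components. We also specify *test sets* inside $\partial C\cup S_C$ with two properties:

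- The boundary of each remaining component lies in a test set.
- Each scope inside $\partial C\cup S_C$ that meets $S_C$ lies in a test set.

*General graphs.* Maintain $|\partial C|\le2\kappa+1$. Choose $v\in C$ whose deletion lowers the treedepth of $C$. Apply (F3) to $W=\partial C\cup\{v\}$, and set $S_C=\{v\}\cup(Z\cap C)$. Each new boundary has size at most $(\kappa+1)+\kappa$. Use the single test set $\partial C\cup S_C$, of size at most $3\kappa+2$. Each agent belongs to at most $\mathrm{td}$ sets of the recursion.

*Forests.* Maintain $|\partial C|\le2$, and choose $v$ as before. If $|\partial C|\le1$, delete $v$. Otherwise, first delete the vertex closest to $v$ on the path between the two boundary vertices. If $v$ remains, its component has one boundary vertex, and we delete $v$ from that component next. When deleting a vertex $z$ from a set $C$, use the test sets $\{z,u\}$ for $u\in\partial C$, or $\{z\}$ if $\partial C$ is empty. Both properties hold because $z$ separates the boundary vertices whenever there are two. Each agent belongs to at most $2\,\mathrm{td}$ sets of the recursion.

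*Charging errors.* Call $C$ *fresh* in episode $k$ if the restriction of $x^k$ to one of its test sets has not occurred before. A set is fresh at most $q^{3\kappa+2}$ times in the general construction, and at most $2q^2$ times in the forest construction.

Build an action $y$ from the top down. On reaching $C$, the first property ensures that some earlier action agrees with $x^k$ on $\partial C$. If $C$ is fresh, copy that action on all of $C$ and stop this branch. Otherwise, set $y=x^k$ on $S_C$ and continue.

To check that $y\in\mathcal J_k$, take a scope and a minimal reached set $C$ that meets it. The scope lies in $C\cup\partial C$. If $C$ is fresh, its tuple comes from the copied action. Otherwise, minimality places the scope in $\partial C\cup S_C$, and the second property certifies its tuple.

An agent has $y_i\ne x^k_i$ only if it belongs to a fresh set. Summing over episodes and averaging with weights $w$ gives the bounds $q^{3\omega+5}\,\mathrm{td}$ and $4q^2\,\mathrm{td}$. □

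### D.2 Lower bound

Let $T\subseteq G$ be a tree of maximum degree at most three with $M\ge2$ vertices. We show that
$$\mathcal R\ge\tfrac3{16}\,q(q-1)\lceil\log_4M\rceil.\tag{2}$$

Every subtree with at least two vertices has an edge whose removal leaves at least a quarter of its vertices on each side. One such edge joins a centroid to its largest branch. Starting from $T$, split every piece in this way for $L=\lceil\log_4M\rceil$ levels. This is possible because the pieces split at level $l\le L$ have size at least $M/4^{l-1}>1$.

Put uniform weights on $T$, use rewards $\mathbf 1\{a_i=s_i\}$, and let $x^0$ be constant. Agents outside $T$ always have state $x^0_i$. For $l=1,\dots,L$ in order, present one state for each ordered pair $a\ne b$. This state assigns $a$ to the first part and $b$ to the second part of every piece split at level $l$. All actions are safe in the base instance, so $x^k=s^k$.

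Consider the episode $k$ corresponding to $(l,a,b)$. All earlier actions are constant on each part created at level $l$. Since these parts are connected, the same holds throughout $\mathcal J_k$. No earlier action has the ordered pair $(a,b)$ on an edge cut at level $l$. Every element of $\mathcal J_k$ is therefore wrong on an entire part of each piece split at that level. It follows that $\operatorname{dist}_w(x^k,\mathcal J_k)\ge1/4$.

Before acting in episode $k$, the learner cannot distinguish the base instance from the instance with safe set $\mathcal J_k$. Admissibility forces $a^k\in\mathcal J_k$ with probability at least $3/4$. Regret is nonnegative in the base instance, so summing over episodes proves (2).

Finally, choose $T$ from (F4), replacing it by an edge if it is a single vertex. Repeated centroid deletion shows that its treedepth is at most $1+\log_2M\le4L$. Hence $L\ge0.43\,\mathrm{td}/(4\kappa)$, and (2) proves the lower bound. □

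## E Proofs of Corollaries 5.4 and 5.5

*Proof of Corollary 5.4.* Bounded pathwidth bounds $D$, so Theorem 5.2 gives uniform convergence. If pathwidth is unbounded, so is $\beta$, by (F1). Lemmas C.1 and C.2 then show that the supremum of $\mathcal L_n$ over the class is at least $H/512$ for every $n$.

Since $\omega<\mathrm{td}$, bounded treedepth bounds $\mathcal R$ by Theorem 5.3. A depth-first search forest shows that $G$ contains a path with at least $\mathrm{td}$ vertices. Applying (2) to this path proves the converse. □

*Proof of Corollary 5.5.* Condition on the demonstrations. The supplied certificates are sound, and the actions of the JOIN-PLAN policy $\widehat\pi$ are candidates in every episode. By [1, Lemma C.3], on the confidence event the optimistic value dominates the value of every implementable protocol that uses only candidate actions. In particular, it dominates $V^{\widehat\pi}$. Inequality (50) of [1] therefore holds with $H\chi_k$ replaced by $V^{\pi^E}-V^{\widehat\pi}$. The rest of that proof concerns only the executed protocols and is unchanged. Theorem 5.2 bounds the mean of the new term. □
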